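# Normalized Momentum Power Methods Accelerate Globally Without Spectral Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding momentum to the power method accelerates it, provided that the momentum coefficient is matched to the second eigenvalue. We study the version in which each iterate is normalized separately. This is the update printed by Rabbani, Jain, Rajkumar and Huang (2021). It is a nonlinear heavy-ball method on the sphere, and the usual Chebyshev analysis does not apply to it. We identify it as a damped integrable system and show that damping makes one of the conserved quantities monotone. This gives a global convergence theory. For every constant level of inertia, we determine the worst-case iteration complexity over all dimensions, spectra and starting vectors, with exact leading constants. An inertia that depends only on the dimension reaches any fixed accuracy from a random start in $1+o(1)$ times the worst-case iteration count of the optimally tuned linear method. A fixed increasing schedule matches the order of both the gap-dependent and the gap-free Lanczos bounds, with two stored iterates, no restarts and no spectral input. We also show that the delayed momentum power method, as printed, is not accelerated, and we repair it.

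## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be positive semidefinite (PSD), with leading eigenvector $v_1$ and relative eigengap $\Delta=1-\lambda_2/\lambda_1$. From a random start, the vanilla power method $q_{k+1}=Aq_k/\|Aq_k\|$ finds $v_1$ to accuracy $\epsilon$ in $O(\Delta^{-1}\log(d/\epsilon))$ iterations. The Power+M method of De Sa et al. (2018) runs the linear recurrence $y_{k+1}=Ay_k-\beta y_{k-1}$. With $\beta=\lambda_2^2/4$, it replaces $\Delta^{-1}$ by $\Delta^{-1/2}$. With $\beta>\lambda_1^2/4$, it does not converge in general.

Rabbani et al. (2021) asked how to obtain this acceleration when $\lambda_2$ is unknown. Their method, DMPower, estimates $\lambda_2$ by inexact deflation and then switches momentum on. Their bound for the estimation phase is already of order $\Delta^{-1}$, and it also requires a gap between $\lambda_2$ and $\lambda_3$.

Our starting point is the form of their momentum step:

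$$q_{k+1}=\frac{Aq_k-\beta_kq_{k-1}}{\|Aq_k-\beta_kq_{k-1}\|},\qquad \|q_k\|=\|q_{k-1}\|=1. \tag{1}$$

They take $\beta_k$ constant and treat (1) as Power+M. However, De Sa et al. divide both stored vectors by the same number, which keeps the recurrence linear. In (1) the two vectors have been divided by different numbers. The result is a nonlinear momentum method for a nonconvex problem, with a saddle point at every intermediate eigenvector.

**Removing Spectral Knowledge.** The nonlinearity turns out to do the tuning. While the iterates are near $v_2$, the normalization drives the effective momentum close to $\lambda_2^2/4$. We parametrize (1) by a dimensionless *inertia* $\alpha_k\in[0,1)$ and call the resulting algorithm NMPower.

**Theorem 1 (Informal).** *NMPower converges from every $q_0\not\perp v_1$, for every inertia sequence bounded away from $1$. For constant inertia $\alpha$, its worst-case iteration count is*

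$$\frac{\log\bigl(1/(q_0^\top v_1)^2\bigr)}{2\log\varrho_+}+\frac{\log(1/\epsilon)}{2\log(1/\varrho_-)}+O\bigl(\log\log(1/\epsilon)\bigr),$$

*where $\varrho_\pm$ are determined by two explicit quadratics. With $\alpha_k=k/(k+\Theta(\log(d/\epsilon)))$ and a random start, it needs $O(\Delta^{-1/2}\log(d/\epsilon))$ iterations in total. Its relative eigenvalue error at every step $k$ is then $O(\log^2(d/\epsilon)/k^2)$, even if there is no gap.*

**Summary of Contributions.**

1. We prove a global convergence rate for arbitrary, possibly adaptive, inertia (Theorem 3). To our knowledge, it is the first global accelerated rate for a heavy-ball eigenvector iteration on the sphere.
2. We determine the exact worst-case complexity for each constant inertia (Theorem 4). It follows that the cold-start cost of the tuned linear method can be matched without tuning (Corollary 5).
3. We give one schedule that is accelerated for all spectra at once (Theorem 7).
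4. We show that DMPower as printed needs $\Omega(\Delta^{-1}\log(1/\epsilon))$ momentum steps. A different coefficient makes the two-phase scheme accelerated, warm-up included, with no deflation (Proposition 8).

## 2 Related Works

**Linear Momentum Methods.** Power+M is the eigenvector analogue of the heavy-ball method (Polyak, 1964). Its noise tolerance was recently sharpened by Aguié et al. (2026). In these analyses, the accelerated rate requires $2\sqrt\beta$ to lie in an interval of width $O(\lambda_1-\lambda_2)$. De Sa et al. and Aguié et al. test tuning heuristics experimentally. Austin et al. (2024) update $\beta$ from observed residuals and analyze the asymptotic regime.

**Gradient Methods on the Sphere.** Damped second-order dynamics under a normalization constraint have long been used in electronic structure calculations (Tassone et al., 1994). Alimisis et al. (2024) and Shao et al. (2024) prove accelerated rates for Nesterov-type eigensolvers. They use spectral parameters, and their guarantees hold in neighborhoods of the solution that shrink with the gap. The bounds of Shen and Liang (2025) for the locally optimal conjugate gradient method are also local. Global acceleration of a heavy-ball method cannot be taken for granted, since it fails on the class of smooth strongly convex functions (Goujaud et al., 2025).

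**Krylov Methods.** The Lanczos method needs no spectral input. From a random start, its relative eigenvalue error is $O(\log^2d/k^2)$ (Kuczyński and Woźniakowski, 1992). To return an eigenvector, it must store its basis or generate it a second time. We match the order of its worst-case bounds and do not improve on its number of matrix–vector products. In sufficiently high dimension, the order $\Delta^{-1/2}\log d$ is optimal (Simchowitz et al., 2018).

**Integrable Systems and Over-Relaxation.** At $\alpha=1$, our iteration is the stationary Heisenberg chain, an integrable discretization of the Neumann system (Veselov, 1988; Moser and Veselov, 1991). The quantity $F_k$ used below is one of its known first integrals, a discrete version of Uhlenbeck's integrals. Our contribution is its monotonicity under damping and the rates that follow. We combine it with a position–velocity cross term, a standard device for damped oscillators. The quadratic that defines the local rate $\varrho_-$ is Young's (1954) equation for successive over-relaxation.

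## 3 Accelerated Power Methods via Normalization

**Problem Setup.** Let $A\ne0$ be PSD, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\geq\lambda_d$ and orthonormal eigenvectors $v_j$. Put $\lambda=\lambda_2/\lambda_1$ and $\Delta=1-\lambda$. Statements that involve $\Delta$ assume $\Delta>0$. If $\lambda_1$ is multiple, $v_1$ denotes the normalized projection of $q_0$ onto its eigenspace.

Let $\theta_k=\arccos|q_k^\top v_1|$. We assume $\theta_0<\pi/2$ and write

$$L=\log(1/\cos^2\theta_0).$$

A uniformly random unit vector $q_0$ has $L\le\log(d/\delta^2)$ with probability at least $1-\delta$. Arithmetic and matrix–vector products are exact.

### 3.1 Normalized Momentum Power Method (NMPower)

> **Algorithm 1** NMPower
>
> **Require:** PSD $A$, unit $q_0$, inertia values $\alpha_k\in[0,1)$
>
> $e_1\leftarrow\|Aq_0\|$, $\quad q_1\leftarrow Aq_0/e_1$
>
> **for** $k=1,2,\dots$ **do**
>
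> $\qquad n_k\leftarrow\|Aq_k\|$
>
> $\qquad e_{k+1}\leftarrow\sqrt{\alpha_k^2e_k^2+(1-\alpha_k^2)n_k^2}$
>
> $\qquad c_k\leftarrow(e_{k+1}+\alpha_ke_k)/n_k^2$
>
> $\qquad q_{k+1}\leftarrow c_kAq_k-\alpha_kq_{k-1}$

**Lemma 2.** *In Algorithm 1, $\|q_k\|=1$, $e_k=q_k^\top Aq_{k-1}$, and $0<e_k\le e_{k+1}\le n_k\le\lambda_1$. Each step is the update (1) with $\beta_k=\alpha_k/c_k$. Conversely, any update (1) with $0\le\beta_k<e_k/2$ is a step of Algorithm 1, with*

$$\alpha_k=\frac{\beta_k}{r_k}\le\frac{\beta_k}{e_k-\beta_k},\qquad r_k=\|Aq_k-\beta_kq_{k-1}\|.$$

*Proof.* We use induction on $k$. Cauchy–Schwarz gives $e_k\le n_k$. For $q=cAq_k-\alpha q_{k-1}$, put $e=q^\top Aq_k=cn_k^2-\alpha e_k$. Expanding gives

$$\|q\|^2=\alpha^2+(e^2-\alpha^2e_k^2)/n_k^2.$$

Thus the choice of $c_k$ in Algorithm 1 is the unique one for which $\|q\|=1$ and $e>0$. This proves the first two claims.

For the converse, $r_k^2=n_k^2-2\beta_ke_k+\beta_k^2\ge(e_k-\beta_k)^2$. The update (1) has $c=1/r_k$, $\alpha=\beta_k/r_k$ and $e=(n_k^2-\beta_ke_k)/r_k>0$. ∎

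**Intuitions of NMPower.** The component of $q_{k+1}$ orthogonal to $Aq_k$ is $-\alpha_k$ times that of $q_{k-1}$. So $\alpha_k=0$ is a vanilla power step, and $\alpha_k=1$ would reflect $q_{k-1}$ about $Aq_k$.

After rescaling, the iterates satisfy the linear Power+M recurrence with the varying coefficient $\alpha_k/(c_kc_{k-1})$. Near an eigenvector $v_j$ we have $c_k\approx(1+\alpha)/\lambda_j$. The coefficient is then about $\alpha\lambda_j^2/(1+\alpha)^2$, which is close to $\lambda_j^2/4$ when $\alpha$ is close to $1$.

The difficulty is that such a lightly damped trajectory overshoots. It might swing past $v_1$ and come to rest near a saddle point. The monotone integral rules this out.

**Complexity.** Each step uses one matrix–vector product, one norm and two stored iterates.

## 4 Convergence Analysis

Write $\gamma_k=1-\alpha_k$ for the *friction*.

### 4.1 Arbitrary Inertia

**Theorem 3 (Global convergence of NMPower).** *For every inertia sequence, $\theta_k\le\theta_0$ for all $k$. If $0<\underline\gamma\le\gamma_k\le\overline\gamma$ for all $k$, then*

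$$\tan^2\theta_k\le 2^{\,1-k/T_0}\tan^2\theta_0,\qquad T_0=\frac{10}{\underline\gamma}+\frac{3\overline\gamma}{\Delta}.$$

*Remark 1:* The inertia may depend on the iterates in any way. Every sequence in $[0,1-\Delta]$ converges at least at the order of the vanilla method. Every sequence with $\gamma_k=\Theta(\sqrt\Delta)$ is accelerated from the first step.

**Proof Sketch.** We construct a number $F_k\le\cos^2\theta_k$ that obeys the exact law

$$F_{k+1}=\alpha_k^2F_k+(1-\alpha_k^2)\cos^2\theta_k,\qquad F_0=\cos^2\theta_0.$$

Hence $F_k$ never decreases, and the iterates never approach $v_1^\perp$. A second exact identity shows that $\cos^2\theta_k$ cannot stay close to $F_k$ for long unless both are close to $1$. The full proof is in Appendices A and B.

### 4.2 Constant Inertia

Fix $\alpha\in[0,1)$ and $\lambda\in(0,1)$. Let $\varrho_+>1$ and $\varrho_-<1$ be the largest moduli of the roots of, respectively,

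$$x^2-(1+\alpha)\lambda^{-1}x+\alpha\qquad\text{and}\qquad x^2-(1+\alpha)\lambda x+\alpha. \tag{2}$$

Let $T(\eta,\epsilon)$ be the least $T$ such that NMPower with inertia $\alpha$ has $\tan^2\theta_k\le\epsilon$ for all $k\ge T$. This is required in every dimension, for every PSD $A$ with $\lambda_2/\lambda_1=\lambda$, and for every $q_0$ with $\cos^2\theta_0\ge\eta$.

**Theorem 4 (Exact complexity of NMPower).** *For $0<\eta\le1/2$ and all sufficiently small $\epsilon$,*

$$T(\eta,\epsilon)=\frac{\log(1/\eta)}{2\log\varrho_+}+\frac{\log(1/\epsilon)}{2\log(1/\varrho_-)}+O\bigl(\log\log(1/\epsilon)\bigr).$$

*The implied constant and the threshold on $\epsilon$ depend only on $\alpha$ and $\lambda$. The lower bound is attained in dimension two.*

*Remark 2:* The two terms are the linearized times to leave $v_2$ and to settle at $v_1$. The nonlinear passage between them, including any number of other saddle points, adds only a dimension-free amount.

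*Remark 3:* The best value of $\varrho_-$ is $\lambda/(1+\sqrt{1-\lambda^2})$, the rate of optimally tuned Power+M. It is attained when the second quadratic has a double root. The escape rate $\varrho_+$ tends to the reciprocal of this number as $\alpha\to1$, for every $\lambda$.

**Corollary 5 (Matching the oracle).** *Fix $\lambda,\epsilon,\delta\in(0,1)$. Take $\alpha=1-(\log d)^{-1/3}$ and a uniformly random $q_0$. As $d\to\infty$, with probability at least $1-\delta$ we have $\tan^2\theta_k\le\epsilon$ for all*

$$k\ge(1+o(1))\,\frac{\log d}{2\operatorname{arccosh}(\lambda_1/\lambda_2)}.$$

This is the worst-case count for Power+M with $\beta=\lambda_2^2/4$, including its leading constant.

When the friction is small, the local rate holds from the first step.

**Proposition 6.** *If the inertia is constant and $0<1-\alpha\le\sqrt\Delta/4$, then $\tan^2\theta_k\le2\alpha^k\tan^2\theta_0$ for all $k$.*

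**Proof Sketch.** *Escape phase:* while $F_k\le1/2$, we sum the second identity and apply Jensen's inequality to the increments of $\log F_k$. This shows that the slowest possible growth is the steady growth near $v_2$. *Local phase:* once $F_k>1/2$, Theorem 3 makes the iteration a geometrically decaying perturbation of its linearization. Theorem 4 and Corollary 5 are proved in Appendix C, and Proposition 6 in Appendix B.

### 4.3 A Schedule for All Spectra

**Theorem 7 (Convergence without spectral knowledge).** *Let $\Lambda\ge2$ be an integer with $\cos^2\theta_0\ge2^{-\Lambda}$, and let $\alpha_k=k/(k+100\Lambda)$. Then*

$$1-\frac{q_k^\top Aq_k}{\lambda_1}\le\Bigl(\frac{400\Lambda}{k}\Bigr)^2\quad\text{for all }k\ge1.$$

*If $\Delta>0$, then also $\tan^2\theta_k\le4^{-\Lambda}$ for all $k\ge400\Lambda/\sqrt\Delta$.*

*Remark 4:* For a random start, $\Lambda=2+\lceil\log_2(d/(\delta^2\epsilon))\rceil$ suffices. The same run satisfies both bounds. The constants have not been optimized.

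**Proof Sketch.** The pair $(e_k^2,n_k^2)$ obeys the same averaging law as $(F_k,\cos^2\theta_k)$. We repeat the argument of Theorem 3 for this pair. The error terms are now bounded by the total growth of $\log F_k$, which is at most $L$. The proof is in Appendix D.

### 4.4 Fixed Coefficients and Delayed Momentum

**Proposition 8.** *Let $0<\lambda<1$. Run (1) from $q_{-1}=0$ with a constant $\beta$ such that $0\le2\beta<\|Aq_0\|$.*

*(a) We have $\tan\theta_k=O(k\varrho^k)$, where $\varrho<1$ is the largest modulus of a root of $(\lambda_1-\beta)x^2-\lambda_2x+\beta$.*

*(b) If $\beta\le\lambda_1/4$, $\Delta\le1/20$ and $\cos\theta_0\ge3/4$, then $\tan\theta_k\ge(1-4\Delta)^k|q_0^\top v_2|$ for all $k$.*

*(c) Let $0<\gamma\le1/2$. If $\|Aq_0\|\ge(1-\gamma)\lambda_1$ and $\beta=(1-\gamma)\|Aq_0\|/2$, then the bound of Theorem 3 holds with $T_0=10/\gamma+66\gamma/\Delta$. From any start, the hypothesis on $\|Aq_0\|$ is reached after $\lceil L/(2\gamma)\rceil$ vanilla steps.*

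The proof is in Appendix E.

**Effect on DMPower.** Rabbani et al. assume $\lambda_1\le1$ and choose $\beta\le\lambda_1^2/4\le\lambda_1/4$. The length of their warm-up does not depend on $\epsilon$. By (b), their printed momentum phase can therefore need $\Omega(\Delta^{-1}\log(1/\epsilon))$ steps as $\epsilon\to0$, even when $\lambda_2$ is estimated exactly. The theorem of De Sa et al. on the linear recurrence is unaffected.

**Practical selection of $\beta$.** For (1), the coefficient that gives the Power+M rate is $\bigl(\lambda_1-\sqrt{\lambda_1^2-\lambda_2^2}\bigr)/2$, which is close to $\lambda_1/2$. Part (c) with $\gamma=\Theta(\sqrt\Delta)$ gives a delayed momentum method with total cost $O(\Delta^{-1/2}(L+\log(1/\epsilon)))$. It uses only the order of magnitude of $\Delta$. Theorem 7 removes that requirement as well.

## 5 Comparison with Published Experiments

We report no new experiments. The measurements of Rabbani et al. (2021) provide an independent check of Proposition 8.

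Their Table 1 has $\lambda_1=1$ and reports convergence for four values $\beta>1/4$, at which the linear recurrence does not converge. For these values the roots in Proposition 8(a) are complex, so $\varrho^2=\beta/(1-\beta)$ regardless of $\lambda_2$. The table below shows the iterations needed per factor of ten in accuracy. The observed values are computed from the first and last columns of their table.

| $\beta$ | 0.3025 | 0.4025 | 0.4225 | 0.4525 |
|---|---|---|---|---|
| Predicted | 5.51 | 11.66 | 14.74 | 24.16 |
| Observed | 5.43 | 11.66 | 14.80 | 24.44 |

For $\beta\approx1/4$ and small $\Delta$, we obtain $\varrho\approx1-2\Delta$, a speedup of two over the vanilla method. At its tightest tolerance with $d=10$, their Table 3 reports 474.62 iterations without momentum and 231.74 with it.

## 6 Conclusion

Separate normalization turns the momentum power method into a damped integrable system. The system converges globally, and its worst-case complexity can be computed exactly. It accelerates without any estimate of $\lambda_2$. Our proofs cover one eigenvector and exact products. Corresponding results for the block and streaming versions of (1) are not established here.

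## References

- P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- F. Alimisis, S. Vary, B. Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. Preprint, 2024.
- C. Austin, S. Pollock, Y. Zhu. Dynamically accelerating the power iteration with momentum. *Numer. Linear Algebra Appl.*, 2024.
- C. De Sa, B. He, I. Mitliagkas, C. Ré, P. Xu. Accelerated stochastic power iteration. *AISTATS*, 2018. arXiv:1707.02670.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.
- J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13, 1992.
- J. Moser, A. P. Veselov. Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Comm. Math. Phys.* 139, 1991.
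- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.
- T. Rabbani, A. Jain, A. Rajkumar, F. Huang. Practical and fast momentum-based power methods. *MSML*, 2021. arXiv:2108.09264.
- N. Shao, W. Chen, Z. Bai. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786, 2024.
- Z. Shen, X. Liang. Local convergence behavior of extended local optimal block preconditioned conjugate gradient method for computing eigenvalues of Hermitian matrices. arXiv:2505.08218, 2025.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- F. Tassone, F. Mauri, R. Car. Acceleration schemes for ab initio molecular-dynamics simulations and electronic-structure calculations. *Phys. Rev. B* 50, 1994.
- A. P. Veselov. Integrable discrete-time systems and difference operators. *Funct. Anal. Appl.* 22, 1988.
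- D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76, 1954.

## A Preliminaries and Facts

Dividing $A$ and $\beta_k$ by $\lambda_1$ does not change the iterates, so we assume $\lambda_1=1$. If $\lambda_1$ is multiple, we discard the leading eigenvectors orthogonal to $v_1$, since no iterate has a component along them.

Write $q_k=u_kv_1+x_k$ with $x_k\perp v_1$, and choose the sign of $v_1$ so that $u_0>0$. Let $D$ be the restriction of $A$ to $v_1^\perp$. On this space, define the inner product

$$[x,y]=x^\top(I-D^2)^{-1}y,\qquad [x]^2=[x,x].$$

It satisfies $[Dx,y]=[x,Dy]$ and $[x]^2-[Dx]^2=\|x\|^2$. If $\Delta>0$, then

$$[Dx]\le\chi\|x\|,\qquad \chi^2:=\frac{\lambda^2}{1-\lambda^2}\le\frac1{2\Delta}.$$

For the analysis we set $q_{-1}=q_1$ and $e_0=n_0=\|Aq_0\|$. The loop of Algorithm 1 then also describes the step $k=0$, for any value of $\alpha_0$. For $k\ge0$, define

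$$W_k=u_{k-1}Dx_k-u_kx_{k-1},\qquad W_k'=u_kDx_{k-1}-u_{k-1}x_k,\qquad F_k=u_k^2-[W_k]^2.$$

**Lemma 9 (Monotone integral).** *We have $F_0=u_0^2$ and, for all $k\ge0$,*

$$F_{k+1}=\alpha_k^2F_k+(1-\alpha_k^2)u_k^2,\qquad F_k\le F_{k+1}\le u_k^2,\qquad u_k>0. \tag{3}$$

*Proof.* Since $q_{-1}$ is parallel to $Aq_0$, we have $W_0=0$. The cross terms in $[W_k]^2$ and $[W_k']^2$ agree, so

$$[W_k]^2-[W'_k]^2=u_k^2\|x_{k-1}\|^2-u_{k-1}^2\|x_k\|^2=u_k^2-u_{k-1}^2.$$

Hence we also have $F_k=u_{k-1}^2-[W_k']^2$. Substituting $u_{k+1}=c_ku_k-\alpha_ku_{k-1}$ and $x_{k+1}=c_kDx_k-\alpha_kx_{k-1}$ gives

$$W'_{k+1}=-\alpha_kW_k. \tag{4}$$

Therefore $F_{k+1}=u_k^2-\alpha_k^2[W_k]^2$, which gives the first two assertions in (3).

Finally, $e_k=u_{k-1}u_k+x_{k-1}^\top Dx_k$ implies $x_{k-1}^\top W_k=e_ku_{k-1}-u_k$. Since $F_k>0$,

$$|e_ku_{k-1}-u_k|\le\|W_k\|\le[W_k]<|u_k|.$$

So $u_k$ has the sign of $e_ku_{k-1}$, and positivity follows by induction. ∎

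We use the notation

$$z_k=\frac{x_k}{u_k},\qquad m_k=u_{k-1}u_k,\qquad \sigma_k=\frac{[W_k]}{u_k},\qquad N_k=\frac1{F_k}-1.$$

By Lemma 9, $N_k$ is nonincreasing, $N_0=\tan^2\theta_0$, and $\tan^2\theta_k=\|z_k\|^2\le N_k$. Moreover,

$$F_k=u_k^2(1-\sigma_k^2),\qquad F_{k+1}=u_k^2(1-\alpha_k^2\sigma_k^2),\qquad \max\{\sigma_k^2,\,1-u_k^2\}\le1-F_k. \tag{5}$$

**Lemma 10 (Cross term).** *Let $H_k=[Dz_k,W_k]$. Then $H_0=0$ and, for $k\ge1$,*

$$\alpha_{k-1}H_{k-1}-H_k=\frac{F_k}{m_k}-m_k. \tag{6}$$

*If $\Delta>0$, then $|H_k|\le\chi\sigma_k\sqrt{1-u_k^2}\le\chi(1-F_k)$.*

*Proof.* We have $W_k=m_k(Dz_k-z_{k-1})$ and $W'_k=m_k(Dz_{k-1}-z_k)$. By (4),

$$\begin{aligned}
H_k-\alpha_{k-1}H_{k-1}&=[Dz_k,W_k]+[Dz_{k-1},W_k']\\
&=m_k\bigl([Dz_k-z_{k-1}]^2-\|z_{k-1}\|^2\bigr)\\
&=\frac{u_k^2-F_k-u_k^2(1-u_{k-1}^2)}{m_k}=m_k-\frac{F_k}{m_k}.
\end{aligned}$$

The bounds follow from $|H_k|\le[Dx_k][W_k]/u_k$ and (5). ∎

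We will also use the following elementary inequality. If $0<f\le1$, $h\ge0$ and $0<m\le f(1+h)$, then

$$\frac fm-m\ge(1-h)-f(1+h)\ge1-f-2h. \tag{7}$$

## B Proofs of Theorem 3 and Proposition 6

**Lemma 11.** *Suppose that $\underline\gamma\le\gamma_k\le\overline\gamma$ for $a\le k\le b$. If $N_{b+1}>N_a/2$, then $b-a\le8/\underline\gamma+3\overline\gamma/\Delta$.*

*Proof.* Put $T=b-a$, $w=1-F_{b+1}>0$ and $s_k=u_k^2/F_k-1\ge\sigma_k^2$. Since $1-F_k=N_kF_k$, we have $w\le1-F_k\le2w$ for $a\le k\le b$.

By (3), $F_{k+1}/F_k\ge1+\gamma_ks_k$. Hence

$$1+\sum_{k=a}^b\gamma_ks_k\le\frac{F_{b+1}}{F_a}=F_{b+1}(1+N_a)\le F_{b+1}(1+2N_{b+1})=1+w. \tag{8}$$

Next, $m_k\le(u_k^2+u_{k-1}^2)/2\le F_k\bigl(1+(s_k+s_{k-1})/2\bigr)$. By (6) and (7),

$$1-F_k\le s_k+s_{k-1}+\alpha_{k-1}H_{k-1}-H_k.$$

Sum over $a<k\le b$. Using (8), Lemma 10 and Cauchy–Schwarz, we obtain

$$Tw\le\frac{2w}{\underline\gamma}+H_a-H_b-\sum_{k=a}^{b-1}\gamma_kH_k\le\frac{2w}{\underline\gamma}+4\chi w+\chi\sqrt{2w}\sqrt{T\overline\gamma w}.$$

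Divide by $w$. The bounds $\chi\sqrt{2T\overline\gamma}\le T/2+\chi^2\overline\gamma$ and $4\chi\le2/\underline\gamma+2\chi^2\overline\gamma$ give $T\le8/\underline\gamma+6\chi^2\overline\gamma$. Finally, $\chi^2\le1/(2\Delta)$. ∎

**Proof of Theorem 3.** Lemma 9 gives $u_k^2\ge F_k\ge u_0^2$, so $\theta_k\le\theta_0$. By Lemma 11, any $\lfloor T_0\rfloor$ consecutive steps at least halve $N_k$. Thus

$$N_{a+j}\le2^{\,1-j/T_0}N_a \tag{9}$$

whenever the friction bounds hold for $a\le k<a+j$. Now take $a=0$. ∎

**Proof of Proposition 6.** Put $\gamma=1-\alpha$. The hypothesis implies $\gamma(1+\chi)\le1/2$. Define

$$G_k=\alpha F_k+\gamma u_k^2,\qquad E_k=1-G_k+\gamma H_k.$$

Then $E_0/G_0=\tan^2\theta_0$. By Lemma 10,

$$E_k\ge(\alpha-\gamma\chi)(1-F_k)\ge(1-F_k)/2.$$

Since $G_k\le u_k^2$, it follows that $\tan^2\theta_k\le2E_k/G_k$. It remains to show that $E_k/G_k\le\alpha E_{k-1}/G_{k-1}$.

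By (3), $\alpha G_{k-1}=F_k-\gamma u_{k-1}^2$. Let $U=(u_k^2+u_{k-1}^2)/2$, so that $F_k\le m_k\le U$. By (6),

$$\begin{aligned}
E_k-\alpha E_{k-1}&=\gamma\Bigl(1+F_k-2U+m_k-\frac{F_k}{m_k}\Bigr)\\
&\le\gamma(1-m_k)\Bigl(1-\frac{F_k}{m_k}\Bigr)\le2\gamma E_k\Bigl(1-\frac{F_k}{U}\Bigr).
\end{aligned}$$

We also have

$$G_k-G_{k-1}=\gamma(u_k^2-F_k)+\frac\gamma\alpha(u_{k-1}^2-F_k)\ge2\gamma(U-F_k),$$

and $G_k\le U$ because $\gamma\le1/2$. Hence $E_k-\alpha E_{k-1}\le E_k(1-G_{k-1}/G_k)$, which rearranges to the claim. ∎

## C Proofs of Theorem 4 and Corollary 5

Here $\gamma=1-\alpha$ and $T_0=10/\gamma+3\gamma/\Delta$. Let $n$ be the first index with $F_n>1/2$. It is finite by (9).

### C.1 Escape Phase

**Lemma 12.** $\;2(n-2)\log\varrho_+\le L+10\varrho_+T_0/\gamma$.

*Proof.* Put $j=n-2$. We may assume $j\ge1$. Then $F_{j+1}\le1/2$ and $N_j\ge1$. By (9), $F_k\le1/N_k\le2^{1-(j-k)/T_0}$ for $k\le j$. By (3), $u_k^2\le F_k+(F_{k+1}-F_k)/\gamma$. Hence

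$$\sum_{k=1}^jm_k\le\sum_{k=0}^ju_k^2\le4T_0+\frac1{2\gamma}.$$

Sum (6) over $1\le k\le j$. Using $|H_k|\le\chi\sigma_k$ and $\chi+1/(2\gamma)\le T_0$, we get

$$\sum_{k=1}^j\frac{F_k}{m_k}\le5T_0+\gamma\chi\sum_{k=1}^j\sigma_k. \tag{10}$$

Let $g_k=\log(F_{k+1}/F_k)\ge0$, and let $\bar g$ be the mean of $g_1,\dots,g_j$. Then $j\bar g\le L$. For $g\ge0$, define

$$S(g)=\Bigl(1-\frac{1-\alpha^2}{e^g-\alpha^2}\Bigr)^{1/2},\qquad P(g)=\frac{(1-\alpha^2)e^{g/2}}{e^g-\alpha^2}.$$

By (5), $\sigma_k=S(g_k)$ and $P(g_k)^2=(1-\sigma_k^2)(1-\alpha^2\sigma_k^2)$. The function $\log(e^g-\alpha^2)$ is concave. So $P$ is log-convex, and $S$ is concave and increasing.

Again by (5), $(F_k/m_k)^2=(1-\sigma_k^2)(1-\alpha^2\sigma_{k-1}^2)$. Since $\sigma_0=0$,

$$\prod_{k=1}^j\frac{F_k}{m_k}\ge\prod_{k=1}^jP(g_k)\ge P(\bar g)^j.$$

Apply the AM–GM inequality to the left side of (10), and Jensen's inequality to the right side. For the convex function $\phi=P-\gamma\chi S$, this gives

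$$j\,\phi(\bar g)\le5T_0.$$

With $x=e^{g/2}$, the equation $\phi(g)=0$ reads $(1+\alpha)^2x^2=\chi^2(x^2-1)(x^2-\alpha^2)$. We have

$$(x^2-1)(x^2-\alpha^2)=(x^2+\alpha)^2-(1+\alpha)^2x^2,\qquad \frac{\chi^2}{1+\chi^2}=\lambda^2.$$

So the equation is equivalent to $x^2+\alpha=(1+\alpha)x/\lambda$. Thus $\phi$ vanishes at $g_*=2\log\varrho_+$.

Since $(\log P)'\le-1/2$, we have $-\phi'(g_*)\ge P(g_*)/2\ge\gamma/(2\varrho_+)$. Convexity gives $\phi(\bar g)\ge|\phi'(g_*)|(g_*-\bar g)$. Therefore $jg_*\le j\bar g+10\varrho_+T_0/\gamma$. ∎

**Proof of Corollary 5.** The first quadratic in (2) gives $\varrho_+\le2/\lambda$ and

$$\log\varrho_+=\tfrac12\log\alpha+\operatorname{arccosh}\frac{1+\alpha}{2\sqrt\alpha\,\lambda}\ge\operatorname{arccosh}(1/\lambda)-O(\gamma).$$

Take $\gamma=(\log d)^{-1/3}$ and $L\le\log(d/\delta^2)$. Then $T_0/\gamma=O((\log d)^{2/3})$, so Lemma 12 gives $n\le(1+o(1))\log d/(2\operatorname{arccosh}(1/\lambda))$. Since $N_n<1$, inequality (9) shows that $T_0\log_2(2/\epsilon)=o(\log d)$ further steps suffice. ∎

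### C.2 Local Phase

For any inertia sequence, dividing the update by $u_{k+1}$ gives

$$z_{k+1}=(1+\tilde\alpha_k)Dz_k-\tilde\alpha_kz_{k-1},\qquad\tilde\alpha_k=\alpha_k\frac{u_{k-1}}{u_{k+1}}. \tag{11}$$

On an eigenvector of $D$ with eigenvalue $\mu$, the transfer matrix of (11) is $B_\mu(\tilde\alpha_k)$, where

$$B_\mu(t)=\begin{pmatrix}(1+t)\mu&-t\\1&0\end{pmatrix}.$$

**Lemma 13.** *Suppose that $|t_i-\alpha|\le C_1\xi^i$ for $i\ge0$, where $0<\xi<1$. Then, for all $\mu\in[0,\lambda]$ and $j\ge0$,*

$$\|B_\mu(t_{j-1})\cdots B_\mu(t_0)\|\le C(j+1)\varrho_-^j,$$

*where $C$ depends only on $\alpha,\lambda,C_1,\xi$.*

*Proof.* The spectral radius of $B_\mu(\alpha)$ is nondecreasing in $\mu$, so it is at most $\varrho_-$. The Schur form then gives $\|B_\mu(\alpha)^j\|\le C_2(j+1)\varrho_-^j$, uniformly in $\mu$.

Let $y_j$ be the norm in the statement divided by $(j+1)\varrho_-^j$. Variation of constants gives

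$$y_j\le C_2+C_3\sum_{i<j}(i+1)\xi^iy_i.$$

Hence $y_j\le C_2\exp\bigl(C_3\sum_{i\ge0}(i+1)\xi^i\bigr)$. ∎

**Upper bound in Theorem 4.** For $k\ge n$, both $u_{k-1}^2$ and $u_{k+1}^2$ lie in $[F_k,1]$. So

$$|\tilde\alpha_k-\alpha|\le N_k\le2^{1-(k-n)/T_0}.$$

Also $\|z_{n-1}\|,\|z_n\|\le1$. Applying Lemma 13 in an eigenbasis of $D$ gives $\tan\theta_{n+j}\le C(j+1)\varrho_-^j$, with $C=C(\alpha,\lambda)$. Combine this with Lemma 12 and $L\le\log(1/\eta)$. ∎

### C.3 Lower Bound

Take $A=\operatorname{diag}(1,\lambda)$ and $q_0=(\sqrt\eta,\sqrt{1-\eta})$. Now $x_k$ and $z_k$ are scalars.

Since $n_k\ge\lambda$, Lemma 2 gives $c_k\le(1+\alpha)/\lambda$. Therefore

$$\frac{u_{k+1}}{u_k}\le\frac{1+\alpha}{\lambda}-\alpha\frac{u_{k-1}}{u_k}.$$

Starting from $u_1/u_0\le1/\lambda\le\varrho_+$, induction gives $u_{k+1}/u_k\le\varrho_+$. So $u_k^2\le\eta\varrho_+^{2k}$. At the time

$$n'=\Bigl\lfloor\frac{\log(1/(2\eta))}{2\log\varrho_+}\Bigr\rfloor$$

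we thus have $|z_{n'}|\ge1$, and $n>n'$. We now distinguish two cases, according to the roots of the second quadratic in (2).

*Case 1: the roots are real.* Then $0<\varrho_-\le\lambda$. We show by induction that $z_k/z_{k-1}\in[\varrho_-,\lambda]$ for all $k\geq1$. For $k=1$, the ratio equals $\lambda$.

Assume the claim up to $k$. By (11),

$$\frac{z_{k+1}}{z_k}=\lambda-\tilde\alpha_k\Bigl(\frac{z_{k-1}}{z_k}-\lambda\Bigr)\le\lambda. \tag{12}$$

In particular $z_{k+1}<z_{k-1}$, so $x_{k+1}<x_{k-1}$. Also $x_{k+1}=c_k\lambda x_k-\alpha x_{k-1}>-x_{k-1}$. Hence $u_{k+1}\ge u_{k-1}$ and $\tilde\alpha_k\le\alpha$.

Now (12) gives $z_{k+1}/z_k\ge\lambda-\alpha(1/\varrho_--\lambda)=\varrho_-$, which completes the induction. Consequently $\tan\theta_{n'+j}\ge\varrho_-^j$ for all $j\ge0$.

*Case 2: the roots are not real.* Then $\varrho_-^2=\alpha>0$. By (3),

$$\frac{\alpha^2}2\le\alpha^2(1-F_{n-1})\le1-F_n\le z_n^2+\frac{(\lambda z_n-z_{n-1})^2}{1-\lambda^2}.$$

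So $\|(z_n,z_{n-1})\|$ is bounded below by a positive function of $\alpha$ and $\lambda$.

The product of the next $j$ transfer matrices has determinant $\alpha^jm_n/m_{n+j}\ge\alpha^j/2$. By Lemma 13, its norm is at most $C(j+1)\varrho_-^j$. Its smallest singular value is therefore at least $\varrho_-^j/(2C(j+1))$. Thus, for some $c=c(\alpha,\lambda)>0$,

$$\max\{\tan\theta_{n+j-1},\tan\theta_{n+j}\}\ge\frac{c\,\varrho_-^j}{j+1}.$$

In both cases, the lower bound in Theorem 4 follows. ∎

## D Proof of Theorem 7

No eigengap is needed until the last step. Define

$$\omega_k=1-e_k^2,\qquad M_k=\frac1{e_k^2}-1,\qquad\tau_k=\frac{n_k^2}{e_k^2}-1,\qquad p_k=-\frac{(Dx_k)^\top W_k}{u_kn_k}.$$

The sequences $\omega_k$ and $M_k$ are nonincreasing, and $e_{k+1}^2/e_k^2\ge1+\gamma_k\tau_k$. By (5), $\log(F_{k+1}/F_k)\ge(1-\alpha_k^2)\sigma_k^2$. Hence

$$\sum_{k\ge0}\gamma_k\sigma_k^2\le L. \tag{13}$$

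**Lemma 14.** *We have $p_k^2\le\sigma_k^2\omega_k$ and, for $k\ge1$,*

$$\omega_k\le p_k-\alpha_{k-1}p_{k-1}+\tfrac32(\tau_k+\tau_{k-1})+\tfrac12(p_k^2+p_{k-1}^2). \tag{14}$$

*Proof.* Cauchy–Schwarz and $q_k^\top A^4q_k\ge n_k^4$ give

$$p_k^2\le\sigma_k^2\,\frac{q_k^\top A^2(I-A^2)q_k}{n_k^2}\le\sigma_k^2(1-n_k^2)\le\sigma_k^2\omega_k.$$

Direct expansion gives

$$(Dx_k)^\top W_k=u_{k-1}n_k^2-u_ke_k,\qquad (Dx_{k-1})^\top W'_k=u_kn_{k-1}^2-u_{k-1}e_k.$$

Put $\xi=e_k/n_k$ and $\xi'=e_k/n_{k-1}$. By (4), these two identities say that

$$\xi-p_k=n_k\frac{u_{k-1}}{u_k},\qquad\xi'+\alpha_{k-1}p_{k-1}=n_{k-1}\frac{u_k}{u_{k-1}}.$$

Multiplying them, we find

$$\frac{e_k^2}{n_kn_{k-1}}-n_kn_{k-1}=\xi'p_k-\xi\alpha_{k-1}p_{k-1}+\alpha_{k-1}p_kp_{k-1}.$$

Since $n_kn_{k-1}\le e_k^2\bigl(1+(\tau_k+\tau_{k-1})/2\bigr)$, inequality (7) bounds the left side below by $\omega_k-\tau_k-\tau_{k-1}$. On the right side, use $|p_k|,|p_{k-1}|\le1$, $\;0\le1-\xi\le\tau_k/2$ and $0\le1-\xi'\le\tau_{k-1}/2$. ∎

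**Lemma 15.** *Suppose that $\underline\gamma\le\gamma_k\le\overline\gamma$ for $s\le k<t$, and let $i\ge1$ be an integer. If $M_t>2^{-i}M_s$, then*

$$t-s\le12(i+L)\Bigl(\frac1{\underline\gamma}+\frac{\overline\gamma}{\omega_t}\Bigr).$$

*Proof.* First consider a run of steps $a,\dots,b$ in this range with $M_{b+1}>M_a/2$. Put $T=b-a$, $w=\omega_{b+1}\ge\omega_t$ and $L'=\sum_{k=a}^b\gamma_k\sigma_k^2$.

The argument leading to (8), with $e_k^2$ in place of $F_k$, gives $w\le\omega_k\le2w$ on the run and $\sum_{k=a}^b\gamma_k\tau_k\le w$. Sum (14) over $a<k\le b$, using $|p_k|\le\sigma_k\sqrt{2w}$ and Cauchy–Schwarz:

$$Tw\le2\sqrt{2w}+\sqrt{2wT\overline\gamma L'}+\frac{(3+2L')w}{\underline\gamma}.$$

Divide by $w$ and use

$$2\sqrt{2/w}\le\frac2{\underline\gamma}+\frac{\overline\gamma}w,\qquad \sqrt{2T\overline\gamma L'/w}\le\frac T2+\frac{\overline\gamma L'}w.$$

This gives $T\le(10+4L')/\underline\gamma+2(1+L')\overline\gamma/w$. So the run, together with one further step, has length at most $12(1+L')(1/\underline\gamma+\overline\gamma/\omega_t)$.

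Now partition the steps from $s$ to $t-1$ greedily. Take a maximal run of this kind, possibly empty, then the next step if there is one, and repeat. Each such extra step completes a halving of $M_k$. There are at most $i-1$ halvings, and hence at most $i$ runs. By (13), their values of $L'$ sum to at most $L$. ∎

**Proof of Theorem 7.** Let $K=100\Lambda$ and $k_j=K(2^j-1)$. Epoch $j\ge0$ consists of the $K2^j$ steps $k_j\le k<k_{j+1}$. During this epoch, $2^{-j-1}\le\gamma_k\le2^{-j}$. The hypothesis on $q_0$ gives $L\le\Lambda$ and $M_0\le N_0\le2^\Lambda$.

*Gap-free bound.* Apply Lemma 15 to epoch $j$ with $i=\Lambda$. Either $M_{k_{j+1}}\le2^{-\Lambda}M_{k_j}$, or

$$100\cdot2^j\le24\bigl(2^{j+1}+2^{-j}/\omega_{k_{j+1}}\bigr).$$

In the second case $\omega_{k_{j+1}}\le4^{-j}/2$, and so $M_{k_{j+1}}\le4^{-j}$. Since $M_0\le2^\Lambda$ and $\Lambda\ge2$, induction gives $M_{k_{j+1}}\le4^{-j}$ in both cases.

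For $k_{j+1}\le k<k_{j+2}$, it follows that $\omega_k\le4^{-j}\le(4K/k)^2$. For $k<K$, the bound $\omega_k\le(4K/k)^2$ is trivial. Finally, $A\succeq A^2$ gives $q_k^\top Aq_k\ge n_k^2\ge1-\omega_k$.

*Gap-dependent bound.* Let $j\ge0$ be the least integer with $4^{-j}\le\Delta$, so that $2^j\le2/\sqrt\Delta$. During epoch $j$ we have $T_0\le23\cdot2^j$. By (9),

$$N_{k_{j+1}}\le2^{1-4\Lambda}N_0\le4^{-\Lambda}.$$

Since $k_{j+1}\le4K/\sqrt\Delta$ and $N_k$ is nonincreasing, the claim follows. ∎

## E Proof of Proposition 8

We have $e_1=\|Aq_0\|>2\beta$. By Lemma 2 and induction, the iteration is an instance of NMPower with

$$\alpha_k=\beta/r_k\le\beta/(e_1-\beta)<1\qquad(k\ge1).$$

Since $r_ku_{k+1}=u_k-\beta u_{k-1}$, the coefficient in (11) is

$$\tilde\alpha_k=\frac{\beta u_{k-1}}{u_k-\beta u_{k-1}}.$$

*Part (a).* By Theorem 3 with $\overline\gamma=1$, $u_k\to1$ geometrically. So $\tilde\alpha_k\to\alpha:=\beta/(1-\beta)$ geometrically, and Lemma 13 applies. For this $\alpha$, the second quadratic in (2) is proportional to $(1-\beta)x^2-\lambda x+\beta$.

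*Part (b).* Since $u_k\ge u_0\ge3/4$ and $\beta\le1/4$, we have $0\le\tilde\alpha_k\le1/2$. Let $\zeta_k=v_2^\top z_k$. We may assume $\zeta_0\ne0$. Then $\zeta_1/\zeta_0=1-\Delta$.

If $\zeta_k/\zeta_{k-1}\ge1-4\Delta$, then $\zeta_{k-1}/\zeta_k-\lambda\le6\Delta$ because $\Delta\le1/20$. By (11),

$$\frac{\zeta_{k+1}}{\zeta_k}=\lambda-\tilde\alpha_k\Bigl(\frac{\zeta_{k-1}}{\zeta_k}-\lambda\Bigr)\ge1-4\Delta.$$

Hence $\tan\theta_k\ge|\zeta_k|\ge(1-4\Delta)^k|q_0^\top v_2|$.

*Part (c).* Here $\alpha_k\le(1-\gamma)/(1+\gamma)$, so $\gamma_k\ge\gamma$. Also $r_k\ge e_1-\beta\ge(1-\gamma^2)/2\ge3/8$. Therefore

$$\gamma_k\le1-\alpha_k^2=\frac{n_k^2-2\beta e_k}{r_k^2}\le\frac{1-(1-\gamma)^3}{(3/8)^2}\le22\gamma,$$

and Theorem 3 applies with $\underline\gamma=\gamma$ and $\overline\gamma=22\gamma$.

For the warm-up, the norms $\|Aq_j\|$ are nondecreasing along the vanilla iteration. Their product over $0\le j<J$ is $\|A^Jq_0\|\ge u_0$. Hence $\|Aq_J\|\ge u_0^{1/J}\ge1-L/(2J)$, which is at least $1-\gamma$ once $J\ge L/(2\gamma)$. ∎
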